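\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Pcal}{\mathcal{P}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\title{Sharp Bounds on the Separability Gap in Prior-Data Fitted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prior-data fitted networks (PFNs) learn a Bayesian predictive distribution from simulated tasks. When the prior couples the feature law with the labeling mechanism, this predictive differs from the one that updates the prior with the context only. \citet{kobialka2026} bound the difference by four times the posterior mean total variation distance to a limiting task, so that it vanishes when the joint posterior concentrates. We show that the difference is of second order. For every prior and context, it is at most the posterior mean \emph{squared} Hellinger distance, and the constant one is optimal. It can also be far smaller than joint concentration suggests. For tasks drawn from the prior, its expected sum over all context sizes is at most Wyner's common information between the two laws, again with optimal constant. Its average is controlled by the metric entropy of either law alone, even if the other is unrestricted. For H\"older-smooth tasks, we determine the worst-case average over all priors up to constants and find a phase transition at smoothness $d/2$ in dimension $d$. A transfer inequality extends the averaged bounds to a fixed true distribution without assuming posterior consistency.
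\end{abstract}

\section{Introduction}

A prior-data fitted network \citep[PFN;][]{muller2022,nagler2023} is trained to predict held-out labels in datasets simulated from a prior $\Pi$ over tasks. Each task $p$ consists of a feature density $f(x)$ and a labeling mechanism $g(y\mid x)$. The prior is \emph{separable} if $f$ and $g$ are independent. \citet{kobialka2026} show that this property fails for simple structural causal model priors and for most mixtures of priors. The query feature then carries evidence about the labeling mechanism, and pretraining teaches the network to use it. We ask: \textit{How much can this evidence change a prediction?}

\textbf{Predictive gap}\quad For a context $D_n$ of $n$ labeled rows and a query $x$, the two distributions to be compared are
\begin{equation*}
\begin{aligned}
&\text{\itshape query-updated predictive:} & \pi(y\mid x,D_n)&=\int g(y\mid x)\,d\Pi(p\mid D_n,x),\\
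&\text{\itshape context-updated predictive:} & \bar\pi(y\mid x,D_n)&=\int g(y\mid x)\,d\Pi(p\mid D_n).
\end{aligned}
\end{equation*}
Pretraining targets $\pi$, whereas earlier theory describes $\bar\pi$. We write $\Delta_n(x)$ for their total variation distance and call it the \emph{predictive gap}. The consistency result of \citet[Proposition~2]{kobialka2026} assumes that the posterior concentrates at a joint density $p^*=f^*g^*$. It compares each predictive with $g^*$, and the triangle inequality gives
\begin{equation}
\int\Delta_n(x)f^*(x)\,dx\le4\delta_n,\qquad \delta_n=\int\TV(p,p^*)\,d\Pi(p\mid D_n).
\label{eq:old}
\end{equation}
To our knowledge, this is the best general bound available. It makes the gap as small as the error in learning the entire task, and no smaller.

A mixture of two separable priors shows how much this can lose. Each regime may contain arbitrarily complex tasks, so $\delta_n$ may decay arbitrarily slowly. Yet the query informs the labeling mechanism only through one bit, the identity of the regime. We will see that the expected gaps at \emph{all} context sizes add up to at most $\log2$.

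\textbf{Our contributions}\quad We improve both the rate and the hypothesis of \eqref{eq:old}.
\begin{itemize}[leftmargin=1.5em]
\item We replace $4\delta_n$ by the posterior mean squared Hellinger distance, with optimal constant and no further assumption. The new bound never exceeds $2\delta_n$, and it squares the contraction rate (Proposition~\ref{prop:second}).
\item We bound the average gap without any rate for the joint posterior. It suffices that $f$ and $g$ share little information (Proposition~\ref{prop:wyner}), or that one of them lies in a small class (Proposition~\ref{prop:entropy}). Both results transfer to a fixed true distribution (Proposition~\ref{prop:transfer}).
\item We find the exact worst-case order of the average gap for every pair of smoothness levels of $f$ and $g$, including a logarithmic factor at the critical smoothness (Proposition~\ref{prop:holder}).
\end{itemize}

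\section{Size of the predictive gap}

\paragraph{Model and notation}
Densities are taken with respect to fixed $\sigma$-finite measures, written $dx$ and $dy$. Features, labels, and task indices lie in standard Borel spaces, all densities are jointly measurable, and a task specifies $g(\cdot\mid x)$ at every $x$. The rows are $Z_i=(Y_i,X_i)$ and the context is $D_n=(Z_1,\dots,Z_n)$. We write $\Pi_n=\Pi(\cdot\mid D_n)$, and $\E_n$, $\Var_n$, $\Cov_n$ for moments conditional on $D_n$. With $m=\E_n[fg]$ and $m_X=\E_n[f]$, the predictives are $\pi=m/m_X$ and $\bar\pi=\E_n[g]$. Where the ratio is undefined, $\pi$ is arbitrary. The Hellinger distance is given by $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and $I$ denotes mutual information in nats.

The \emph{pretraining distribution} draws $p\sim\Pi$ and then iid rows from $p$. With $\E$ denoting its expectation, set
\[
G_n=\E\,\Delta_n(X_{n+1}),\qquad \bar G_N=\frac1N\sum_{n=0}^{N-1}G_n .
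\]
Thus $\bar G_N$ is the mean gap encountered in pretraining with a uniformly distributed context size. We write $\bar G_N(\Pi)$ when the prior varies.

\subsection{The gap is of second order}

The first-order errors of $\pi$ and $\bar\pi$ cancel in their difference. The following inequality captures this at every context, whether or not the prior is well specified (proof in Appendix~\ref{app:second}).

\begin{proposition}
\label{prop:second}
For any joint density $p^*$ with feature marginal $f^*$, let $h_n^2=\E_nH^2(p,p^*)$ and $h_{X,n}^2=\E_nH^2(f,f^*)$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every prior and every context at which the posterior is defined,
\[
\int\Delta_n(x)f^*(x)\,dx\;\le\;\min\{h_n^2,\;2h_{X,n}h_n\}\;\le\;2\delta_n .
\]
\item For each $\tau\in(0,1)$, there is a prior on two tasks, one of which is $p^*$, such that for iid rows from $p^*$, almost surely, the posterior concentrates at $p^*$ and
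\[
\frac{1}{h_n^2}\int\Delta_nf^*\,dx\to1,\qquad\frac1{\delta_n}\int\Delta_nf^*\,dx\to2\tau .
\]
\end{enumerate}
\end{proposition}

By part~(ii), neither $h_n^2$ nor $2\delta_n$ can be multiplied by a constant below one. Part~(i) has three direct consequences.

\begin{corollary}
\label{cor:rates}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\Pi_n(H(p,p^*)>\epsilon_n)\le\epsilon_n^2$, then $\int\Delta_nf^*\,dx\le3\epsilon_n^2$.
\item If $\Pi_n(H(f,f^*)>\epsilon)\to0$ almost surely for each $\epsilon>0$, then $\int\Delta_nf^*\,dx\to0$ almost surely.
\item For every prior, $G_n\le B_n:=\inf_{\hat p}\E H^2(p,\hat p)$, where $\hat p$ ranges over density estimators based on $D_n$.
\end{enumerate}
\end{corollary}

Under the condition in~(i), the bound \eqref{eq:old} only yields the order $\epsilon_n$. Part~(ii) drops all assumptions on the posterior of the labeling mechanism. By part~(iii), no prior on a model has an expected gap above the minimax squared Hellinger risk of that model.

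\subsection{Degree of non-separability}

The quantity $h_n^2$ counts all posterior uncertainty, including uncertainty that $f$ and $g$ do not share. To isolate the shared part, we apply a notion of \citet{wyner1975} to the prior.

\begin{definition}[Common information of a prior]
Let $W(\Pi)=\inf I(U;p)$, where the infimum runs over random variables $U$, jointly distributed with $p\sim\Pi$, such that $f$ and $g$ are conditionally independent given $U$.
\end{definition}

Since $I(f;g)\le I(U;p)$ for each such $U$, we have $W(\Pi)=0$ exactly for separable priors. A mixture of $K$ separable priors has $W(\Pi)\le\log K$. The common information limits the total gap over all context sizes (proof in Appendix~\ref{app:wyner}).

\begin{proposition}
\label{prop:wyner}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Every prior satisfies $\sum_{n=0}^\infty G_n\le W(\Pi)$. In particular, $\bar G_N\le W(\Pi)/N$.
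\item For every $c<1$, there is a prior on finitely many tasks with $\sum_{n=0}^\infty G_n>c\,W(\Pi)$.
\item For every $n\ge1$, there is a prior with only two feature laws, and hence $W(\Pi)\le\log2$, for which $G_n\ge1/(64\sqrt n)$.
\end{enumerate}
\end{proposition}

\citet[Proposition~1]{kobialka2026} prove that mixing two separable regimes generally destroys separability. Part~(i) bounds the resulting average gap by $(\log2)/N$, whatever the regimes are. Part~(iii) shows that the average is essential, since no bound of order $1/n$ holds uniformly at a prescribed context size.

\subsection{One simple component suffices}

The common information may be infinite, for example when $f$ and $g$ depend on the same continuous parameter. We can then approximate one of the two laws at a sequence of resolutions.

Let $\Pcal$ be a set of tasks. Write $\Ent_X(\epsilon)$ for the logarithm of the smallest number of closed Hellinger balls of radius $\epsilon$ that cover its feature laws. Define $\Ent_Y(\epsilon)$ likewise for its labeling mechanisms, using the distance $\sup_x\TV(g(\cdot\mid x),g'(\cdot\mid x))$. The centers are densities and conditional densities, respectively. Either entropy controls the gap (proof in Appendix~\ref{app:entropy}).

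\begin{proposition}
\label{prop:entropy}
Let $r_X,r_Y>0$ satisfy $\Ent_X(r_X)\le Nr_X^2$ and $\Ent_Y(r_Y)\le Nr_Y^2$. Let $(S,S')$ be either $(X,Y)$ or $(Y,X)$, and put $\epsilon_j=2^{-j}r_S$. For every prior on $\Pcal$ and every integer $J\ge0$,
\begin{equation}
\bar G_N\le50\Biggl(r_S^2+\sum_{j=1}^J\epsilon_j\sqrt{\frac{\Ent_S(\epsilon_j)}{N}}+\epsilon_J\,r_{S'}\Biggr).
\label{eq:entropy}
\end{equation}
\end{proposition}

The choice $r_{S'}=\sqrt2$ is always admissible, so the second law may be unrestricted. For a parametric class with $\Ent_S(\epsilon)=O(\log(1/\epsilon))$ as $\epsilon\to0$, taking $r_S^2\asymp(\log N)/N$ and $J\to\infty$ gives $\bar G_N=O((\log N)/N)$. This holds uniformly over all choices of the second law and all ways of coupling it to the first.

\subsection{Worst-case rates}

We next show that \eqref{eq:entropy} is sharp on smoothness classes. Let $x\in[0,1]^d$ and $y\in\{0,1\}$. For $\gamma>0$, let $\mathcal C^\gamma$ contain the restrictions to $[0,1]^d$ of the unit ball of $B^\gamma_{\infty\infty}(\mathbb R^d)$. This H\"older--Zygmund space is the usual H\"older space when $\gamma$ is not an integer. Let $\Pcal(\alpha,\beta)$ consist of the tasks with
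\[
f\ge\tfrac12,\quad f-1\in\mathcal C^\alpha,\qquad g(1\mid\cdot)-\tfrac12\in\mathcal C^\beta .
\]
We let $\alpha=0$ mean that $f$ is unrestricted, and $\beta=0$ that $g$ is unrestricted. The worst case is as follows (proof in Appendix~\ref{app:holder}).

\begin{proposition}
\label{prop:holder}
Let $s=\max(\alpha,\beta)>0$ and $t=\min(\alpha,\beta)\ge0$. As $N\to\infty$, with constants depending only on $\alpha,\beta,d$,
\[
\sup_{\Pi\text{ on }\Pcal(\alpha,\beta)}\bar G_N(\Pi)\;\asymp\;
\begin{cases}
N^{-2s/(2s+d)}, & s>d/2,\\[2pt]
N^{-1/2}\bigl(1+(s-t)\log N\bigr), & s=d/2,\\[2pt]
N^{-(s+t)/(2t+d)}, & s<d/2.
\end{cases}
\]
\end{proposition}

When $p^*$ is the true task, $\delta_n$ is the estimation error of a posterior draw. In the worst case, \eqref{eq:old} therefore cannot give more than the estimation rate $N^{-t/(2t+d)}$ of the \emph{rougher} law. For $s>d/2$, the correct order is the square of the estimation rate of the \emph{smoother} law. For instance, $\alpha=d$ and $\beta=0$ give $N^{-2/3}$, while \eqref{eq:old} gives no uniform decay.

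\subsection{A fixed true distribution}

The last three propositions draw the task from the prior. Suppose now that the rows and the query are iid from a fixed density $p_0$, with expectation $\E_{p_0}$. We measure the fit of the prior by
\[
R_N=\KL\Bigl(p_0^{\otimes N}\,\Big\Vert\,\int p^{\otimes N}d\Pi(p)\Bigr).
\]
The averaged bounds remain valid at the reduced horizon $N/R_N$ (proof in Appendix~\ref{app:transfer}).

\begin{proposition}
\label{prop:transfer}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Let $\Pi$ belong to a family of priors that contains the posteriors of its members, and let $\Gamma_L$ be the supremum of $\bar G_L$ over this family. For every integer $1\le L\le N/\max(1,R_N)$,
\[
\frac1N\sum_{n=0}^{N-1}\E_{p_0}\Delta_n(X_{n+1})\le10\,\Gamma_L+\frac5L .
\]
\item Suppose that $\Pi(\KL(p_0\Vert p)\le\kappa)>0$ for all $\kappa>0$. The left-hand side above tends to zero if $\Pi$ is a finite mixture of separable priors. It also tends to zero if $\Pi$ is a prior on a set for which one of $\Ent_X,\Ent_Y$ is finite on $(0,\infty)$.
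\end{enumerate}
\end{proposition}

Part~(i) allows misspecification. Part~(ii) does not assume joint posterior concentration, which the KL support condition is known not to imply \citep{barron1999}.

\subsection{What determines the gap?}

At a given context, the gap is at most the squared spread of the posterior (Proposition~\ref{prop:second}). Across context sizes, a second effect appears. The gap is large only if the next row is informative about something that $f$ and $g$ share, and observing that row uses up some of this information. The total is therefore limited by the common information (Proposition~\ref{prop:wyner}) and by the complexity of the simpler law (Propositions~\ref{prop:entropy} and~\ref{prop:holder}). The two predictives can thus agree long before the task is learned.

\section{Consequences of the bounds}

\paragraph{Amortization gap}
A trained network $q$ is often assessed against a reference predictive computed from posterior draws \citep{hulskamp2026}. \citet{kobialka2026} point out that unweighted draws yield $\bar\pi$, which is the wrong reference under a non-separable prior. By the triangle inequality, the mean total variation errors of $q$ against $\pi$ and $\bar\pi$ differ by at most $\bar G_N$ when the context size is uniform on $\{0,\dots,N-1\}$. For a mixture of $K$ separable regimes, the wrong reference thus shifts the measured error by at most $(\log K)/N$. This guarantee requires no evaluation of the feature likelihood.

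\paragraph{Additional unlabeled rows}
The semi-supervised PFN of \citet{kobialka2026} also conditions on $k$ unlabeled rows $V_1,\dots,V_k$ drawn from $f$. Its target is $\pi^{(k)}=\int g(\cdot\mid x)\,d\Pi(p\mid D_n,x,V_1,\dots,V_k)$. The second-order bound extends to this case (proof in Appendix~\ref{app:second}).

\begin{corollary}
\label{cor:unlabeled}
Under the pretraining distribution, $\E\,\TV(\pi^{(k)},\bar\pi)\le(1+2\sqrt k)\,B_n$ for every prior and all $n,k\ge0$.
\end{corollary}

As $B_n\to0$, moving the prediction by an amount comparable to the estimation error $\sqrt{B_n}$ therefore takes at least of order $1/B_n$ unlabeled rows. If $B_n\asymp1/n$, the pool must grow at least in proportion to the labeled context.

\section{Discussion}

The predictive gap is quadratic in the posterior error, and on average it is governed by the simpler of the two laws that make up a task. The constants in the Hellinger and common information bounds are optimal, and the entropy bound has the optimal order on all smoothness classes considered. For prior design, this means that a coupling through a few discrete choices has a bounded total effect on the query update. A large effect over a long range of context sizes requires both laws to be rich and to share much of their randomness.

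\paragraph{Limitations}
Our results concern the exact predictives in total variation. They do not bound the approximation error of a trained network or the optimality gap that \citet{kobialka2026} identify under misspecification. The entropy $\Ent_Y$ uses a supremum over features and is infinite at small radii for hard splits with continuously varying thresholds. For such mechanisms, Proposition~\ref{prop:entropy} must be applied on the feature side. We do not claim that the rates obtained from Proposition~\ref{prop:transfer} are optimal.

\begin{thebibliography}{18}

\bibitem[Asadi et~al.(2018)]{asadi2018}
A.~R. Asadi, E.~Abbe, and S.~Verd\'u.
Chaining mutual information and tightening generalization bounds.
\emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Baraud \& Birg\'e(2018)]{baraud2018}
Y.~Baraud and L.~Birg\'e.
Rho-estimators revisited: General theory and applications.
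\emph{Annals of Statistics}, 46(6B), 2018.

\bibitem[Barron et~al.(1999)]{barron1999}
A.~Barron, M.~J. Schervish, and L.~Wasserman.
The consistency of posterior distributions in nonparametric problems.
\emph{Annals of Statistics}, 27(2), 1999.

\bibitem[Edmunds \& Triebel(1996)]{edmunds1996}
D.~E. Edmunds and H.~Triebel.
\emph{Function Spaces, Entropy Numbers, Differential Operators}.
Cambridge University Press, 1996.

\bibitem[Hafez-Kolahi et~al.(2021)]{hafez2021}
H.~Hafez-Kolahi, B.~Moniri, S.~Kasaei, and M.~Soleymani Baghshah.
Rate-distortion analysis of minimum excess risk in Bayesian learning.
arXiv:2105.04180, 2021.

\bibitem[H\"ulskamp et~al.(2026)]{hulskamp2026}
M.~H\"ulskamp, J.~Kobialka, E.~Sommer, T.~Nagler, and D.~R\"ugamer.
How well do prior-data fitted networks amortize Bayesian inference?
arXiv:2610.13764, 2026.

\bibitem[Jeon \& Van Roy(2024)]{jeon2024}
H.~J. Jeon and B.~Van Roy.
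Information-theoretic foundations for machine learning.
arXiv:2407.12288, 2024.

\bibitem[Khasminskii(1959)]{khasminskii1959}
R.~Z. Khasminskii.
On positive solutions of the equation $\mathfrak Au+Vu=0$.
\emph{Theory of Probability and Its Applications}, 4(3), 1959.

\bibitem[Kobialka et~al.(2026)]{kobialka2026}
J.~Kobialka, M.~H\"ulskamp, T.~Nagler, and D.~R\"ugamer.
Characterizing the separability gap in prior-data fitted networks.
arXiv:2610.14989, 2026.

\bibitem[Meyer(1992)]{meyer1992}
Y.~Meyer.
\emph{Wavelets and Operators}.
Cambridge University Press, 1992.

\bibitem[Montanari(2008)]{montanari2008}
A.~Montanari.
Estimating random variables from random sparse observations.
\emph{European Transactions on Telecommunications}, 19(4), 2008.

\bibitem[M\"uller et~al.(2022)]{muller2022}
S.~M\"uller, N.~Hollmann, S.~Pineda Arango, J.~Grabocka, and F.~Hutter.
Transformers can do Bayesian inference.
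\emph{International Conference on Learning Representations}, 2022.

\bibitem[Nagler(2023)]{nagler2023}
T.~Nagler.
Statistical foundations of prior-data fitted networks.
\emph{International Conference on Machine Learning}, 2023.

\bibitem[Raghavendra \& Tan(2012)]{raghavendra2012}
P.~Raghavendra and N.~Tan.
Approximating CSPs with global cardinality constraints using SDP hierarchies.
\emph{ACM--SIAM Symposium on Discrete Algorithms}, 2012.

\bibitem[Tierney \& Kadane(1986)]{tierney1986}
L.~Tierney and J.~B. Kadane.
Accurate approximations for posterior moments and marginal densities.
\emph{Journal of the American Statistical Association}, 81(393), 1986.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem[Wyner(1975)]{wyner1975}
A.~D. Wyner.
The common information of two dependent random variables.
\emph{IEEE Transactions on Information Theory}, 21(2), 1975.

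\bibitem[Yang \& Barron(1999)]{yang1999}
Y.~Yang and A.~Barron.
Information-theoretic determination of minimax rates of convergence.
\emph{Annals of Statistics}, 27(5), 1999.

\end{thebibliography}

\appendix

\section{Auxiliary results and proofs}

\subsection{Basic inequalities}

We use the standard relations $\TV\le H$, $H^2\le2\TV$, $H^2\le\KL$, and $2\TV^2\le\KL$ \citep[Section~2.4]{tsybakov2009}. We also use that $H^2$ is convex, is subadditive over products, and does not increase under marginalization. The argument $x$ is often omitted, so $\TV(g,g')$ is a function of $x$.

Let $p,p'$ be independent draws from $\Pi_n$. The covariance formula of \citet[Corollary~1]{kobialka2026}, which follows from $m_X\pi=\E_n[fg]$, reads
\begin{equation}
m_X(\pi-\bar\pi)=\Cov_n(f,g)=\tfrac12\E_n[(f-f')(g-g')].
\label{eq:cov}
\end{equation}
Under the pretraining distribution, $X_{n+1}$ has density $m_X$ given $D_n$. Hence
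\begin{equation}
G_n=\tfrac12\,\E\iint\bigl|\Cov_n\bigl(f(x),g(y\mid x)\bigr)\bigr|\,dy\,dx .
\label{eq:G}
\end{equation}
For binary labels, this equals $\E\int|\Cov_n(f(x),g(1\mid x))|\,dx$.

\begin{lemma}
\label{lem:pair}
Fix two tasks and a feature value $x$. Let $u=\sqrt{p(\cdot,x)}$ and $u'=\sqrt{p'(\cdot,x)}$, viewed in $L^2(dy)$. Then
\[
|f-f'|\,\TV(g,g')\le\|u-u'\|^2,\qquad f\,\TV^2(g,g')\le\|u-u'\|^2 .
\]
\end{lemma}

\begin{proof}
Put $b=\int\sqrt{gg'}\,dy$ and $\sigma=\sqrt{1-b^2}$, so that $\|u-u'\|^2=f+f'-2b\sqrt{ff'}$. By the Cauchy--Schwarz inequality,
\[
\TV(g,g')=\tfrac12\int|\sqrt g-\sqrt{g'}|\,(\sqrt g+\sqrt{g'})\,dy\le\tfrac12\sqrt{(2-2b)(2+2b)}=\sigma .
\]
Since $\sigma^2+b^2=1$, the same inequality in $\mathbb R^2$ gives
\[
|f-f'|\,\sigma+2\sqrt{ff'}\,b\le\sqrt{(f-f')^2+4ff'}=f+f',
\]
which proves the first claim. The second follows from $\|u-u'\|^2=f\sigma^2+(b\sqrt f-\sqrt{f'})^2$.
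\end{proof}

\begin{lemma}
\label{lem:scale}
Let $u$ be a random vector in a Hilbert space with $v=\E\|u\|^2\in(0,\infty)$, and let $\Var(u)=\E\|u-\E u\|^2$. For every fixed vector $e$, we have $\|e\|^2\Var(u)/v\le\E\|u-e\|^2$.
\end{lemma}

\begin{proof}
With $\rho=\|\E u\|/\sqrt v$, we have $\Var(u)/v=1-\rho^2$ and
\[
\E\|u-e\|^2\ge v-2\rho\sqrt v\,\|e\|+\|e\|^2=(\sqrt v-\rho\|e\|)^2+(1-\rho^2)\|e\|^2.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:sign}
Let $\xi$ be a uniform sign, and let $D$ have density $q_\xi$ given $\xi$. Then $\E\Var(\xi\mid D)\ge1-H^2(q_+,q_-)$.
\end{lemma}

\begin{proof}
Since $\E[\xi\mid D]=(q_+-q_-)/(q_++q_-)$, the left-hand side equals $1-\frac12\int(q_+-q_-)^2/(q_++q_-)$. Now use $(\sqrt{q_+}+\sqrt{q_-})^2\le2(q_++q_-)$.
\end{proof}

\subsection{Second-order bounds}
\label{app:second}

\subsubsection{Proof of Proposition~\ref{prop:second}}

\begin{proof}
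(i) Fix $x$ with $0<m_X(x)<\infty$. Define $u,u'$ as in Lemma~\ref{lem:pair} for two independent posterior draws, and put $u^*=\sqrt{p^*(\cdot,x)}$. By \eqref{eq:cov} and the first inequality of the lemma,
\begin{equation}
m_X\Delta_n\le\tfrac12\E_n\bigl[|f-f'|\,\TV(g,g')\bigr]\le\tfrac12\E_n\|u-u'\|^2=\Var_n(u).
\label{eq:var}
\end{equation}
The second inequality, applied to both tasks, gives
\[
|f-f'|\,\TV(g,g')=|\sqrt f-\sqrt{f'}|\,(\sqrt f+\sqrt{f'})\,\TV(g,g')\le2|\sqrt f-\sqrt{f'}|\,\|u-u'\| .
\]
By Cauchy--Schwarz, we therefore also have $m_X\Delta_n\le2\{\Var_n(\sqrt f)\Var_n(u)\}^{1/2}$.

Both $u$ and $\sqrt f$ have posterior second moment $m_X$, and $\|u^*\|^2=f^*$. Multiply the two bounds by $f^*/m_X$ and apply Lemma~\ref{lem:scale} with $e=u^*$ and $e=\sqrt{f^*}$. This yields
\[
f^*\Delta_n\le\E_n\|u-u^*\|^2,\qquad
f^*\Delta_n\le2\bigl\{\E_n(\sqrt f-\sqrt{f^*})^2\;\E_n\|u-u^*\|^2\bigr\}^{1/2}.
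\]
Where $m_X(x)=0$, the right-hand sides equal $f^*$ and $2f^*$, so both bounds still hold. The set where $m_X=\infty$ is null. Integrating over $x$, with Cauchy--Schwarz for the second bound, gives $h_n^2$ and $2h_{X,n}h_n$. Finally, $H^2\le2\TV$ gives $h_n^2\le2\delta_n$.

(ii) Let $X$ and $Y$ be independent Bernoulli variables, both with mean $(1+\tau)/2$ under $p^*$ and both with mean $(1-\tau)/2$ under $\tilde p$. Then $H^2(\tilde p,p^*)=2\tau^2$ and $\TV(\tilde p,p^*)=\tau$. Give each task prior mass $1/2$. The posterior mass $w_n$ of $\tilde p$ is positive, and it tends to zero almost surely by the strong law for the log-likelihood ratio. We have $h_n^2=2\tau^2w_n$ and $\delta_n=\tau w_n$. By \eqref{eq:cov} and $m_X\to f^*$,
\[
\int\Delta_nf^*\,dx=w_n(1-w_n)\tau^2\sum_{x\in\{0,1\}}\frac{f^*(x)}{m_X(x)}=(2+o(1))\,\tau^2w_n .\qedhere
\]
\end{proof}

\subsubsection{Proofs of Corollaries~\ref{cor:rates} and~\ref{cor:unlabeled}}

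\begin{proof}
Since $H^2\le2$, the condition in Corollary~\ref{cor:rates}(i) gives $h_n^2\le3\epsilon_n^2$. In part~(ii), take any $p^*$ with marginal $f^*$. Then $h_{X,n}\to0$ and $h_n\le\sqrt2$. Part~(iii) is the case $k=0$ of Corollary~\ref{cor:unlabeled}, which we prove next.

Put $F=f^{\otimes k}$. Given $D_n$, the query and the unlabeled rows have joint density $\E_n[f(x)F(v)]$. Formula \eqref{eq:cov} holds for $\pi^{(k)}$ with $fF$ in place of $f$, so
\[
\E_n\TV(\pi^{(k)},\bar\pi)\le\tfrac12\E_n\iint|fF-f'F'|\,\TV(g,g')\,dv\,dx .
\]
Write $fF-f'F'=(f-f')F'+f(F-F')$. As $\TV(F,F')\le\sqrt k\,H(p,p')$,
\[
\int|fF-f'F'|\,dv\le|f-f'|+2\sqrt k\,H(p,p')\,f .
\]
Lemma~\ref{lem:pair} gives $\int|f-f'|\,\TV(g,g')\,dx\le H^2(p,p')$ and, with Jensen's inequality, $\int f\,\TV(g,g')\,dx\le H(p,p')$. The conditional expectation is thus at most $(1+2\sqrt k)\cdot\frac12\E_nH^2(p,p')$. The quantity $\frac12\E_nH^2(p,p')$ is the posterior variance of $\sqrt p$ in $L^2(dy\,dx)$, and so is at most $\E_nH^2(p,\hat p)$ for every estimator $\hat p$. Taking expectations completes the proof.
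\end{proof}

\subsection{Proof of Proposition~\ref{prop:wyner}}
\label{app:wyner}

Let $U$ be jointly distributed with $p$, and let the rows be independent of $U$ given $p$. Write $p_U=\E[p\mid U,D_n]$ and $f_U=\E[f\mid U,D_n]$. The next row has density $p_U$ given $(U,D_n)$ and density $m$ given $D_n$. The chain rule for mutual information and the data processing inequality give
\begin{equation}
\sum_{n=0}^{N-1}\E\,\KL(p_U\Vert m)=\sum_{n=0}^{N-1}I(U;Z_{n+1}\mid D_n)=I(U;D_N)\le I(U;p).
\label{eq:chain}
\end{equation}

\begin{proof}
(i) Suppose that $f$ and $g$ are independent given $U$. The likelihood of $D_n$ is a function of $f$ times a function of $g$, so they remain independent given $(U,D_n)$. Hence $p_U=f_Ug_U$ with $g_U=\E[g\mid U,D_n]$, and
\[
\pi=\frac{\E_n[f_Ug_U]}{\E_n[f_U]},\qquad\bar\pi=\E_n[g_U].
\]
Both predictives are therefore unchanged if $\Pi_n$ is replaced by the conditional law of the task $(f_U,g_U)$ given $D_n$. Apply Proposition~\ref{prop:second}(i) to this law, viewed as a prior with empty context, and take $p^*=m$. We obtain
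\[
\int\Delta_nm_X\,dx\le\E_nH^2(p_U,m)\le\E_n\KL(p_U\Vert m).
\]
Take expectations, sum over $n$ using \eqref{eq:chain}, and take the infimum over $U$.

(ii) Let $U$ be uniform on $\{1,\dots,K\}$, which is also the feature space. Put $g(1\mid x)=\mathbf 1\{x=U\}$, and let $f$ give mass $\eta$ to $U$ and mass $(1-\eta)/(K-1)$ to each other point. Then $W(\Pi)\le\log K$.

First take $\eta=0$. The posterior of $U$ is uniform on the points not yet observed. Suppose that there are $j$ of them. At an observed point, both predictives give label $1$ probability zero. At a new point, which can be drawn only if $j\ge2$, we have $\pi(1\mid x,D_n)=0$ and $\bar\pi(1\mid x,D_n)=1/j$. Almost surely, a new point is drawn exactly once for each $j=K,\dots,2$. Thus $\sum_nG_n=\sum_{j=2}^K1/j\ge\log K-1$, and a large $K$ proves the claim.

The example does not depend on assigning labels to features of probability zero. Indeed, \eqref{eq:G} is a finite sum of nonnegative terms indexed by contexts, and each term whose context has positive probability at $\eta=0$ is continuous there. Fatou's lemma gives $\liminf_{\eta\downarrow0}\sum_nG_n\ge\log K-1$.

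(iii) Let $\theta$ be uniform on $\mathbb F_2^{n+1}$, and put $U=(-1)^{\theta_{n+1}}$ and $\tau=1/(2\sqrt n)$. The feature is $x=(v,z)$, where $v$ is uniform on $\mathbb F_2^{n+1}$ and $z$ is an independent sign with mean $\tau U$. The label is $\langle\theta,v\rangle\in\mathbb F_2$. There are two feature laws $f_\pm$, and $|f_+-f_-|=2^{-(n+1)}\tau$ everywhere.

Let $A$ be the event that the first $n$ coordinates of $v_1,\dots,v_n$ form an invertible matrix. It is independent of $(U,z_1,\dots,z_n)$ and has probability $\prod_{i=1}^n(1-2^{-i})>1/4$. On $A$, exactly one vector $\theta_\pm$ fits the labels for each value of $U$. The posterior gives these vectors the weights $w=\mathbb P(U=1\mid z_1,\dots,z_n)$ and $1-w$. Since $\theta_+\ne\theta_-$, their labels differ for half of all $v$. Hence, on $A$,
\[
\sum_x|\Cov_n(f(x),g(1\mid x))|=\tau w(1-w)=\tfrac\tau4\Var(U\mid z_1,\dots,z_n).
\]
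The two laws of $(z_1,\dots,z_n)$ have squared Hellinger distance at most $n(2-2\sqrt{1-\tau^2})\le2n\tau^2=1/2$. Lemma~\ref{lem:sign} and \eqref{eq:G} give $G_n\ge\frac14\cdot\frac\tau4\cdot\frac12=1/(64\sqrt n)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:entropy}}
\label{app:entropy}

\begin{proof}
We may assume that the entropies in \eqref{eq:entropy} are finite. In this proof, $n$ is uniform on $\{0,\dots,N-1\}$ and independent of the task and the rows. The expectation $\E$ includes $n$, and $\E_n$ conditions on $(n,D_n)$. For functions $\phi(x)$ and $\chi(y,x)$ that may depend on $(p,n,D_n)$, define the seminorms
\[
\|\phi\|_*=\Bigl(\E\int\phi^2f\,dx\Bigr)^{1/2},\qquad
\Lambda(\chi)=\tfrac12\,\E\iint|\E_n\chi|\,dy\,dx .
\]
By \eqref{eq:G}, we have $\bar G_N=\Lambda\bigl((f-m_X)(g-\pi)\bigr)$. For each radius $\epsilon$, fix an ordered minimal cover. The \emph{$\epsilon$-approximation} of $f$ or $g$ is the first center within distance $\epsilon$.

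\emph{Step 1: Functions of the task with finite range.}
Let $U$ be a function of $p$ with at most $e^\ell$ values. Define $p_U,f_U$ as in Appendix~\ref{app:wyner}, and put $g_U=p_U/f_U$ where $f_U>0$. We have
\[
\KL(p_U\Vert m)=\KL(f_U\Vert m_X)+\int f_U\,\KL(g_U\Vert\pi)\,dx .
\]
Since $I(U;p)\le\ell$, equation \eqref{eq:chain} implies
\begin{equation}
\E H^2(f_U,m_X)\le\frac\ell N,\qquad\E\int f_U\,\TV^2(g_U,\pi)\,dx\le\frac\ell{2N}.
\label{eq:info}
\end{equation}
Suppose that $\phi$ is bounded and depends on the task only through $U$. Conditioning on $U$ shows that $\|\phi\|_*^2=\E\int\phi^2f_U\,dx$ and $\E_n[\phi f(g-\pi)]=\E_n[\phi f_U(g_U-\pi)]$. By Cauchy--Schwarz,
\begin{equation}
\Lambda\bigl(\phi f(g-\pi)\bigr)\le\E\int|\phi|\,f_U\,\TV(g_U,\pi)\,dx\le\|\phi\|_*\sqrt{\frac\ell{2N}}.
\label{eq:link}
\end{equation}

\emph{Step 2: Posterior spread of each law.}
We claim that
\begin{equation}
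\{\E H^2(f,m_X)\}^{1/2}\le3r_X,\qquad\|\TV(g,\pi)\|_*\le3r_Y .
\label{eq:spread}
\end{equation}
Let $U$ be the $r_X$-approximation of $f$. By convexity, $f_U$ lies in the same Hellinger ball as $f$, so $H(f,f_U)\le2r_X$. The triangle inequality and \eqref{eq:info} with $\ell=Nr_X^2$ give the first bound. Next let $U$ be the $r_Y$-approximation of $g$. At each $x$ with $f_U(x)>0$, the density $g_U(\cdot\mid x)$ is a mixture over mechanisms with the same approximation, so $\TV(g,g_U)\le2r_Y$. Points with $f_U(x)=0$ do not contribute to $\|\cdot\|_*$. Since $\|\TV(g_U,\pi)\|_*\le r_Y$ by \eqref{eq:info}, the second bound follows.

\emph{Step 3: The case $S=X$.}
To use \eqref{eq:link}, we write $f-m_X$ as a bounded multiple of $f$, up to a quadratic error. For a feature density $q$, put
\[
T_q=\frac{\sqrt q-\sqrt{m_X}}{\sqrt q+\sqrt{m_X}}\in[-1,1]
\]
on $\{m_X>0\}$. Elsewhere $f$ vanishes $\Pi_n$-almost surely, and we put $T_q=0$. With $a=\sqrt f$, $b=\sqrt{m_X}>0$, and $c=\sqrt q$, direct calculation gives
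\[
f-m_X-4fT_f=-(a-b)^2\,\frac{3a+b}{a+b},\qquad T_f-T_q=\frac{2b(a-c)}{(a+b)(c+b)} .
\]
Consequently,
\begin{equation}
|f-m_X-4fT_f|\le3(a-b)^2,\qquad a|T_f-T_q|\le2|a-c|,\qquad a|T_f|\le|a-b| .
\label{eq:T}
\end{equation}
The first inequality, $\TV(g,\pi)\le1$, and \eqref{eq:spread} imply
\[
\bar G_N\le27r_X^2+4\Lambda\bigl(T_f\,f(g-\pi)\bigr).
\]
Let $f^{(j)}$ be the $\epsilon_j$-approximation of $f$, put $T_j=T_{f^{(j)}}$, and decompose
\[
T_f=T_0+\sum_{j=1}^J(T_j-T_{j-1})+(T_f-T_J).
\]
By \eqref{eq:T} and \eqref{eq:spread}, $\|T_f-T_j\|_*\le2\epsilon_j$ and $\|T_f\|_*\le3r_X$. Thus $\|T_0\|_*\le5r_X$ and $\|T_j-T_{j-1}\|_*\le6\epsilon_j$.

Apply \eqref{eq:link} to $T_0$ with $U=f^{(0)}$ and $\ell=Nr_X^2$. Apply it to $T_j-T_{j-1}$ with $U=(f^{(j-1)},f^{(j)})$ and $\ell=2\Ent_X(\epsilon_j)$. For the last term, Cauchy--Schwarz and \eqref{eq:spread} give
\[
\Lambda\bigl((T_f-T_J)f(g-\pi)\bigr)\le\|T_f-T_J\|_*\,\|\TV(g,\pi)\|_*\le6\epsilon_Jr_Y .
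\]
Adding these bounds, we obtain
\[
\bar G_N\le47r_X^2+24\sum_{j=1}^J\epsilon_j\sqrt{\Ent_X(\epsilon_j)/N}+24\epsilon_Jr_Y .
\]

\emph{Step 4: The case $S=Y$.}
Let $g^{(j)}$ be the $\epsilon_j$-approximation of $g$, and decompose
\[
g-\pi=(g^{(0)}-\pi)+\sum_{j=1}^J(g^{(j)}-g^{(j-1)})+(g-g^{(J)}).
\]
For the first term, take $U=g^{(0)}$. Conditioning on $U$ replaces $f$ by $f_U$. We have
\[
|f_U-m_X|\le2\sqrt{f_U}\,|\sqrt{f_U}-\sqrt{m_X}|+(\sqrt{f_U}-\sqrt{m_X})^2 .
\]
Moreover, $\|\TV(g^{(0)},\pi)\|_*\le4r_Y$ by \eqref{eq:spread}, and $\E H^2(f_U,m_X)\le r_Y^2$ by \eqref{eq:info}. Cauchy--Schwarz therefore gives
\[
\Lambda\bigl((f-m_X)(g^{(0)}-\pi)\bigr)\le\E\int|f_U-m_X|\,\TV(g^{(0)},\pi)\,dx\le9r_Y^2 .
\]
For the $j$th increment, take $U=(g^{(j-1)},g^{(j)})$. Since $\TV(g^{(j)},g^{(j-1)})\le3\epsilon_j$ at every $x$,
\[
\Lambda\bigl((f-m_X)(g^{(j)}-g^{(j-1)})\bigr)\le3\epsilon_j\,\E\int|f_U-m_X|\,dx\le6\epsilon_j\sqrt{2\Ent_Y(\epsilon_j)/N},
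\]
where we used $\TV\le H$ and \eqref{eq:info}. The last term contributes at most $\epsilon_J\,\E\int|f-m_X|\,dx\le6\epsilon_Jr_X$. Adding the bounds proves \eqref{eq:entropy}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:holder}}
\label{app:holder}

We use two classical facts about H\"older--Zygmund spaces.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item For $\gamma>0$, the logarithm of the $\epsilon$-covering number of $\mathcal C^\gamma$ in the supremum norm is at most $C\epsilon^{-d/\gamma}$ \citep[Section~3.3]{edmunds1996}.
\item There is a bounded, compactly supported $\psi$ on $\mathbb R^d$ with $\int\psi=0$ and $\int\psi^2=1$ such that the functions $\psi_{jl}(x)=\psi(2^jx-l)$, $j\ge0$, $l\in\mathbb Z^d$, are orthogonal. For $0<\gamma\le s$, every finite sum $\sum c_{jl}\psi_{jl}$ has $B^\gamma_{\infty\infty}$ norm at most $C_\gamma\max2^{j\gamma}|c_{jl}|$. A sufficiently regular tensor-product Daubechies wavelet has these properties \citep[Chapters~3 and~6]{meyer1992}.
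\end{enumerate}

\begin{proof}
\emph{Upper bound.}
For densities bounded below by $1/2$, we have $H(f,f')\le\|f-f'\|_\infty$. For binary labels, $\sup_x\TV(g,g')=\|g(1\mid\cdot)-g'(1\mid\cdot)\|_\infty$. The centers in (F1) can be moved into the respective class at the cost of doubling the radius. Thus a law of smoothness $\gamma>0$ has entropy at most $C\epsilon^{-d/\gamma}$.

Let $S$ be the side of smoothness $s$. For a large constant $C_0\ge\sqrt2$, the radii
\[
r_S=C_0N^{-s/(2s+d)},\qquad r_{S'}=C_0N^{-t/(2t+d)}
\]
are admissible in Proposition~\ref{prop:entropy}, also when $t=0$. Let $J$ be the smallest integer with $\epsilon_J\le N^{-s/(2t+d)}$. Then $J\ge0$, $\epsilon_J\asymp N^{-s/(2t+d)}$, and $J\lesssim1+(s-t)\log N$. The first and last terms in \eqref{eq:entropy} have orders $N^{-2s/(2s+d)}$ and $N^{-(s+t)/(2t+d)}$. The middle term is at most a constant times
\[
N^{-1/2}\sum_{j=1}^J\epsilon_j^{1-d/(2s)}\lesssim
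\begin{cases}
N^{-1/2}r_S^{1-d/(2s)}\asymp N^{-2s/(2s+d)}, & s>d/2,\\
N^{-1/2}J, & s=d/2,\\
N^{-1/2}\epsilon_J^{1-d/(2s)}\asymp N^{-(s+t)/(2t+d)}, & s<d/2.
\end{cases}
\]
Both exponents equal $1/2$ when $s=d/2$, and in general
\[
\frac{2s}{2s+d}-\frac{s+t}{2t+d}=\frac{(s-t)(d-2s)}{(2s+d)(2t+d)} .
\]
Each term is therefore at most of the stated order.

\emph{Lower bound.}
Let $J_\gamma=\lceil(\log_2N)/(2\gamma+d)\rceil$, so that $J_s\le J_t$. Let $\mathcal I_j$ be the set of $l$ for which $\psi_{jl}$ is supported in $[0,1]^d$. For large $N$, we have $|\mathcal I_j|\ge2^{jd}/2$ whenever $j\ge J_s$. For $J_s\le j\le J_t$ and a small constant $c>0$, put
\[
a_j=c\,2^{-js},\qquad b_j=c\,(2^{jd}/N)^{1/2}.
\]
In this range, $a_j\le b_j\le c\,2^{t+d/2}\,2^{-jt}$. Draw independent uniform signs $\xi_{jl}$ and define
\[
\Phi_a=\sum_{j=J_s}^{J_t}\sum_{l\in\mathcal I_j}a_j\xi_{jl}\psi_{jl},\qquad
\Phi_b=\sum_{j=J_s}^{J_t}\sum_{l\in\mathcal I_j}b_j\xi_{jl}\psi_{jl}.
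\]
If $\alpha\ge\beta$, set $f=1+\Phi_a$ and $g(1\mid\cdot)=\frac12+\Phi_b$. Otherwise exchange $\Phi_a$ and $\Phi_b$.

The wavelets at one level have bounded overlap, and $\sum_jb_j\lesssim b_{J_t}\lesssim c$. For $c$ small, independently of $N$, both series are thus bounded by $1/4$. They integrate to zero, and (F2) gives $\Phi_a\in\mathcal C^s$ and, if $t>0$, $\Phi_b\in\mathcal C^t$. This defines a prior on $\Pcal(\alpha,\beta)$ whose joint densities are at least $3/16$.

Flipping $\xi_{jl}$ changes the joint density by at most $5b_j|\psi_{jl}|$. The two tasks then have squared Hellinger distance at most $Cb_j^22^{-jd}=Cc^2/N$. For small $c$ and all $n<N$, the corresponding laws of $D_n$ have squared Hellinger distance at most $1/2$. Conditioning on all other signs cannot increase the expected conditional variance, so Lemma~\ref{lem:sign} gives $\E\Var_n(\xi_{jl})\ge1/2$.

Now drop the absolute value in the binary form of \eqref{eq:G}. By orthogonality, the covariances between different signs disappear on integration. For all $n<N$,
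\[
G_n\ge\E\int\Cov_n(\Phi_a,\Phi_b)\,dx
=\sum_{j=J_s}^{J_t}\sum_{l\in\mathcal I_j}a_jb_j2^{-jd}\,\E\Var_n(\xi_{jl})
\ge\frac{c^2}{4\sqrt N}\sum_{j=J_s}^{J_t}2^{j(d/2-s)} .
\]
The term $j=J_s$ contributes the order $N^{-2s/(2s+d)}$, and the term $j=J_t$ contributes $N^{-(s+t)/(2t+d)}$. If $s=d/2$, the sum equals $J_t-J_s+1\gtrsim1+(s-t)\log N$. This proves the lower bound in all three cases.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:transfer}}
\label{app:transfer}

\begin{proof}
(i) Put $\zeta_n=\Delta_n(X_{n+1})\in[0,1]$, which is a function of $D_{n+1}$. We first work under the pretraining distribution. Given $D_n$, the later rows follow the pretraining distribution of $\Pi_n$, and this prior belongs to the family. Hence
\begin{equation}
\E[\zeta_n+\dots+\zeta_{n+L-1}\mid D_n]=L\,\bar G_L(\Pi_n)\le L\Gamma_L .
\label{eq:block}
\end{equation}
Let $\lambda=1/(2L\Gamma_L+1)$ and fix a block of indices $b-L,\dots,b-1$. For $b-L\le n\le b$, put
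\[
Q_n=\prod_{i=n}^{b-1}(1+\lambda\zeta_i)=1+\lambda\sum_{i=n}^{b-1}\zeta_iQ_{i+1}.
\]
We show by backward induction that $\E[Q_n\mid D_n]\le2$, starting from $Q_b=1$. If the claim holds for all later indices, condition the $i$th summand on $D_{i+1}$ and use \eqref{eq:block}. This gives $\E[Q_n\mid D_n]\le1+2\lambda L\Gamma_L\le2$.

Since $e^{z/2}\le1+z$ on $[0,1]$, successive conditioning over $\lceil N/L\rceil\le2N/L$ blocks yields
\[
\E\exp\Bigl(\frac\lambda2\sum_{n=0}^{N-1}\zeta_n\Bigr)\le4^{N/L}.
\]
The Donsker--Varadhan inequality gives $\E_{p_0}F\le R_N+\log\E e^F$ for every bounded function $F$ of $D_N$. As $R_N\le N/L$, we conclude that
\[
\frac1N\sum_{n=0}^{N-1}\E_{p_0}\zeta_n\le\frac{2(1+\log4)}{\lambda L}
=(1+\log4)\Bigl(4\Gamma_L+\frac2L\Bigr)\le10\,\Gamma_L+\frac5L .
\]

(ii) Let $A_\kappa=\{p:\KL(p_0\Vert p)\le\kappa\}$. Restricting the mixture in $R_N$ to $A_\kappa$ and using convexity of the KL divergence gives $R_N\le N\kappa-\log\Pi(A_\kappa)$. Thus $R_N/N\to0$, and we can let $L\to\infty$ in part~(i).

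It remains to find a suitable family with $\Gamma_L\to0$. Mixtures of at most $K$ separable priors remain such mixtures after updating, and Proposition~\ref{prop:wyner} gives $\Gamma_L\le(\log K)/L$. In the second case, take all priors on the given set. If $\Ent_S$ is finite everywhere, each fixed $r_S>0$ is admissible for large $L$. Proposition~\ref{prop:entropy} with $J=0$ and $r_{S'}=\sqrt2$ gives $\limsup_L\Gamma_L\le50(r_S^2+\sqrt2\,r_S)$. Let $r_S\to0$.
\end{proof}

\section{Related work}

\paragraph{Theory of PFNs}
The closest work is \citet{kobialka2026}, from which we take the problem, the covariance formula \eqref{eq:cov}, and the semi-supervised target. \citet{nagler2023} notes the role of independence between the two laws and proves consistency of $\bar\pi$. \citet{hulskamp2026} study the distance between a trained network and $\pi$, which complements the distance studied here. In regular parametric models, posterior covariances are of order $1/n$ by the classical Laplace expansion \citep{tierney1986}. Proposition~\ref{prop:second} recovers this second-order behavior as a finite-sample inequality without regularity conditions.

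\paragraph{Information bounds}
Common information is due to \citet{wyner1975}. Bounding cumulative prediction error through the chain rule and a finite cover is a standard method \citep{yang1999,jeon2024}. A related telescoping argument shows that a random number of observations makes posterior correlations small on average \citep{montanari2008,raghavendra2012}. \citet{asadi2018} combine mutual information with chaining, and \citet{hafez2021} apply this idea to Bayesian excess risk. Those prediction bounds account for everything that must be learned in order to predict. Our argument discretizes only one of the two laws, and so applies even when the task cannot be learned at any uniform rate.

\paragraph{Other proof techniques}
The bounded transform $T_q$ is the one used for $\rho$-estimation by \citet{baraud2018}. The lower bound in Proposition~\ref{prop:holder} uses Assouad's hypercube construction \citep[Section~2.7]{tsybakov2009}, with the same signs placed in both laws over a range of scales. The exponential moment bound in the proof of Proposition~\ref{prop:transfer} is a discrete version of the lemma of \citet{khasminskii1959}.

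\end{document}
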